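# Measuring The Favour: The Minimax Rate of Regression on a Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal directed acyclic graph (DAG) tells us which covariates to keep in a regression problem. We determine how much more it is worth. Assume only that the response is bounded, that the regression function is $\beta$-Hölder, and that the joint law is Markov to the DAG. For every DAG, we prove that the minimax squared error is $n^{-2\beta/(2\beta+d^*)}$ up to logarithmic factors, with $d^*=\min\{d,\,D+2\beta\}$. Here $d$ is the dimension of the Markov boundary, and $D$ is read off the marginal independences of the graph. The number $D$ can be as small as $2\sqrt d-1$, and no smaller. The gain requires several colliders and is nonlinear: no estimator that is linear in the responses, including projected kernel ridge regression, improves the rate on any graph. We also determine the rate for every DAG when the covariates have a density bounded above and below.

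## 1 Introduction

A recurring hope in machine learning is that causal knowledge should make prediction easier, even when training and test data have the same law. Feature selection is the classical instance. A DAG identifies the Markov boundary of the response $Y$, and all other covariates can be dropped. If the boundary has dimension $d$ and the regression function has smoothness $\beta$, we are left with the rate $n^{-2\beta/(2\beta+d)}$ of Stone (1982).

Bouabid, Fawkes and Sejdinovic (2023) observed that the graph has more to offer. A collider $Y\to X_1\leftarrow X_2$ places the regression function in a linear subspace, and projecting onto that subspace can only reduce the error of a regressor. For kernel ridge regression they prove a gain of order at least $1/n$. They handle larger graphs by grouping the boundary into three blocks, and leave open how to use the finer collider structure systematically. Behind this lies a basic question: *if everything the graph implies is used, how much easier does regression become?*

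We answer this question, at the level of rates, for every DAG. For a variable $v$ in the Markov boundary, or for $Y$ itself, add up the dimensions of the boundary variables that share an ancestor with $v$. Let $D$ be the largest of these sums. We show that regression on the DAG is as hard as unconstrained regression in dimension
$$d^*=\min\{d,\ D+2\beta\}.$$
The causal mechanisms need not be smooth or additive, and need not have densities.

As an illustration, let a quantity $Y$ be recorded by ten scalar sensors. Each sensor is also affected by nine observed local conditions, which are independent between sensors and independent of $Y$. Feature selection keeps all 100 coordinates, and gives the rate $n^{-2/102}$ for a Lipschitz regression function. The minimax rate on this graph is $n^{-2/23}$.

Projections cannot deliver this gain. We prove that linear estimators stay at Stone's rate on every graph. The gain comes from inequality constraints, of the kind that underlie Bell's inequalities. To use them, we encode the regression function by a synthetic dataset in which each variable is stored only once for each configuration of its ancestors. We show that few such datasets are needed, and run least squares over the functions they encode.

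The lower bound holds even when the law of the covariates is known, so unlabelled data cannot improve the worst-case exponent. When the covariates have a density bounded above and below, the same formula holds after deleting some arrows from the graph.

## 2 Background

**DAG notation.** Let $G$ be a DAG on $V\cup\{Y\}$. The covariates are $X_v\in[0,1]^{d_v}$, with $d_v\ge1$ for $v\in V$, and the response is $Y\in[-1,1]$. We also write $X_Y=Y$, and $d(A)=\sum_{v\in A}d_v$ for $A\subseteq V$. The set $\operatorname{An}(v)$ of ancestors of $v$ includes $v$.

Let $\operatorname{Ch}$ be the set of children of $Y$. The Markov boundary $M$ consists of the parents of $Y$, its children, and its spouses, which are the other parents of its children. We assume that $M$ is nonempty and set $d=d(M)$.

A law $P$ is *Markov to $G$* if it is generated by equations
$$X_v=F_v(X_{\operatorname{Pa}(v)},\lambda_v),\qquad v\in V\cup\{Y\},$$
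with Borel maps $F_v$ and independent noises $\lambda_v$. This is equivalent to satisfying the conditional independences given by d-separation (Lauritzen et al., 1990). The regression function $f^*=\mathbb E[Y\mid X]$ is then a function of $X_M$.

**Regression notation.** Fix $\beta,L>0$. The Hölder ball $\mathcal H$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of that order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $L$. Let $\mathcal P(G)$ be the set of laws that are Markov to $G$ and for which $f^*$ has a version in $\mathcal H$.

Given $n\ge2$ independent samples of $(X,Y)$, the minimax risk over a class $\mathcal P$ is
$$\mathcal R_n(\mathcal P)=\inf_{\hat f}\ \sup_{P\in\mathcal P}\ \mathbb E\,\|\hat f-f^*\|_{L^2(P)}^2 .$$
The squared norm is the generalisation gap between $\hat f$ and the optimal regressor. Unless stated otherwise, positive constants $c,C$ depend only on $G$, $(d_v)$, $\beta$ and $L$, and may change from line to line.

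## 3 DAG inductive biases and rates of convergence

We first show that linear methods gain nothing in rate beyond feature selection. We then introduce the graphical quantity that governs what other methods can gain.

### 3.1 The limit of projections

Call an estimator *linear* if $\hat f=\sum_{i=1}^nY_iw_i$, where the functions $w_i$ may depend on the graph, the covariate samples, the law of $X$ and independent randomness. Kernel ridge regression is linear when its hyperparameters are chosen without the responses. So are its projected version and kernel ridge regression in the projected space (Bouabid et al., 2023), whether the projection is exact or estimated from covariates.

**Proposition 3.1.** *For every DAG and every linear estimator, there is a law in $\mathcal P(G)$ with uniformly distributed covariates under which*
$$\mathbb E\|\hat f-f^*\|^2_{L^2(P)}\ge c\,n^{-2\beta/(2\beta+d)}.$$

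Adding a projection for each collider therefore cannot improve the rate of these methods.

### 3.2 Dependence width

For $v\in M\cup\{Y\}$, let
$$\operatorname{Dep}(v)=\{u\in M:\ \operatorname{An}(u)\cap\operatorname{An}(v)\neq\emptyset\}.$$
These are the boundary variables that the graph allows to be marginally dependent on $v$. We define the *dependence width* and the *effective dimension* by
$$D=D(G)=\max_{v\in M\cup\{Y\}}d(\operatorname{Dep}(v)),\qquad d^*=\min\{d,\ D+2\beta\}.$$

**Proposition 3.2.** *If $Y$ has a child, the maximum defining $D$ is attained at a child. If $Y$ has at most one child, then $D=d$. For every DAG, $D\ge2\sqrt d-1$, and equality is attained whenever $d$ is a perfect square.*

*Proof.* If $Y$ has no child, then $\operatorname{Dep}(Y)=M$. Otherwise each $v\in M\cup\{Y\}$ is an ancestor of some child $c$, so $\operatorname{Dep}(v)\subseteq\operatorname{Dep}(c)$. The sets $\operatorname{Dep}(c)$ thus cover $M$, and each contains $\operatorname{Ch}$. This gives the first two claims. With $\kappa=d(\operatorname{Ch})\ge|\operatorname{Ch}|$, it also gives
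$$d\le\kappa+\kappa(D-\kappa)\le(D+1)^2/4 .$$
For equality, take $k$ scalar children, each with its own parentless spouse of dimension $k-1$ (no spouse if $k=1$). Then $d=k^2$ and $D=2k-1$. ∎

## 4 Collider regression at the minimax rate

We now build a hypothesis space from the whole graph and show that least squares over it attains the optimal rate. We start with an informal look at the smallest example.

### 4.1 Two colliders

Consider $S_1\to C_1\leftarrow Y\to C_2\leftarrow S_2$, with spouses of dimension $s$. Let $\lambda$ collect the noises of $Y$, $C_1$ and $C_2$. For functions $u_1,u_2$ bounded by one,
$$\mathbb E\big[f^*(X)u_1(C_1)u_2(C_2)\mid S_1=s_1,S_2=s_2\big]=\mathbb E_\lambda\big[Y(\lambda)\,u_1(C_1(s_1,\lambda))\,u_2(C_2(s_2,\lambda))\big].$$
The right-hand side is an average of products of a bounded function of $s_1$ and a bounded function of $s_2$. Such products span a dense subspace, so a projection gains little from this representation. Their convex hull, however, is small. By Maurey's sampling argument (Pisier, 1981), about $\varepsilon^{-2}$ of them approximate the average to accuracy $\varepsilon$.

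At resolution $h=\varepsilon^{1/\beta}$, each product is described by two tables of size $h^{-s}$. The total description has size about $h^{-s-2\beta}$ instead of $h^{-2s}$. This is the origin of the term $2\beta$.

In a general DAG many independent noises must be sampled, and paying $\varepsilon^{-2}$ for each would give the wrong exponent. Two facts avoid this. First, only the noises of $Y$ and its children need to be averaged. For the other noises it is enough to find one suitable value. Second, the number of trials needed varies from one noise to another, but we can bound the *product* of these numbers over the ancestors of any variable.

### 4.2 Respecting the DAG in the hypothesis

Fix $\varepsilon\in(0,1/2]$, and set $\ell=\ln(1/\varepsilon)$ and $h=1/\lceil\varepsilon^{-1/\beta}\rceil$.

**Dictionary.** Partition $[0,1]^d$ by a regular grid into *cells* of side $h$. Partition each cell into subcubes of side $h/\lceil1/\varepsilon\rceil$, and let $\tilde x$ be the centre of the subcube containing $x$.

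Let $\Pi$ be the set of functions that, on each cell $Q$, equal $p_Q(\tilde x)$ clipped to $[-1,1]$. Here $p_Q$ is any polynomial of degree less than $\beta$ whose coefficients, in the expansion at the centre of $Q$, lie in $\varepsilon\mathbb Z\cap[-L,L]$. There are at most $\varepsilon^{-C}$ choices on each cell. By Taylor's theorem, there is a constant $C_0$ such that each $P\in\mathcal P(G)$ admits $g^*\in\Pi$ with
$$|g^*(X_M)-f^*(X_M)|\le C_0\varepsilon\quad\text{almost surely}.\tag{1}$$

A *test region* is a set $\{x\in Q:g(x)-g'(x)>\theta\}$, where $Q$ is a cell, $g,g'\in\Pi$, and $\theta\in[\varepsilon,1]$ is a power of two. Each test region is a union of subcubes, and there are at most $\varepsilon^{-C}$ test regions.

**Sources.** Merge the noises of $Y$ and its children into one random variable. Keep the noises of the other ancestors of $M\cup\{Y\}$ separate. Number the resulting independent *sources* $\lambda_1,\dots,\lambda_m$, with the merged source last.

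For $v\in M\cup\{Y\}$, let $E_v\subseteq\{1,\dots,m\}$ be the set of sources that contain the noise of an ancestor of $v$. Then $X_v$ is a function of $\lambda_{E_v}$. Moreover, $m\in E_v$ if and only if $Y\in\operatorname{An}(v)$.

**Synthetic datasets.** For a sufficiently large constant $C_2$, set
$$T=\lceil C_2\ell\rceil,\qquad S=2^{m+2}\,T^m\,h^{-D}\varepsilon^{-2},$$
and define the finite index set
$$\mathcal J=\Big\{j\in\{1,2,\dots\}^m:\ \prod_{e\in E_v}j_e\le S\ \text{ for all }v\in M\cup\{Y\}\Big\}.$$
A *line* is the set of indices in $\mathcal J$ with given $(j_1,\dots,j_{m-1})$.

An *array* is a family $(x_j,y_j)_{j\in\mathcal J}$ of subcube centres $x_j$ and numbers $y_j\in\varepsilon\mathbb Z\cap[-1,1]$. It *respects $G$* if the $v$-th block of $x_j$ depends only on $j_{E_v}$ for every $v\in M$, and $y_j$ depends only on $j_{E_Y}$.

Let $C_1=C_0+1$. A function $g\in\Pi$ *fits* an array if, for every line and every test region $R$,
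$$\Big|\sum_{j\text{ on the line},\ x_j\in R}\big(y_j-g(x_j)\big)\Big|\le\sqrt{TH}+C_1\varepsilon H,\tag{2}$$
where $H$ is the number of terms in the sum.

> **Algorithm 1.** Least squares with the whole DAG
> 1. List all arrays that respect $G$.
> 2. For each array that is fitted by some $g\in\Pi$, keep one such $g$. Call the resulting set $\mathcal F_\varepsilon$.
> 3. Return a minimiser over $\mathcal F_\varepsilon$ of the squared error on the training data.

The first two steps use neither the data nor the law of $X$.

### 4.3 Theoretical guarantees

The main step is to show that $\mathcal F_\varepsilon$ is small and yet approximates every regression function that the graph allows.

**Theorem 4.1.** *We have $\ln|\mathcal F_\varepsilon|\le C\,\varepsilon^{-(D+2\beta)/\beta}\,\ell^{2m}$. Moreover, for every $P\in\mathcal P(G)$,*
$$\min_{g\in\mathcal F_\varepsilon}\|g-f^*\|_{L^2(P)}^2\le C\varepsilon^2\ell .$$

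Together with a matching lower bound, this gives our main result.

**Theorem 4.2.** *For every DAG $G$, all dimensions $(d_v)$ and all $\beta,L>0$,*
$$c\,n^{-2\beta/(2\beta+d^*)}\ \le\ \mathcal R_n(\mathcal P(G))\ \le\ C(\ln n)^{2|V|+2}\,n^{-2\beta/(2\beta+d^*)}.$$
*The lower bound also holds for estimators that are given the law of $X$.*

A DAG therefore improves the exponent beyond feature selection if and only if $D+2\beta<d$. In words, each child of $Y$ must be marginally d-separated from more than $2\beta$ dimensions of the Markov boundary, and $Y$ must have a child. By Proposition 3.2, it must in fact have at least two. Grouping all children into one block gives up the entire gain in the exponent.

## 5 Covariates with a bounded density

It is common in regression to assume a regular design. For $b\ge1$, let $\mathcal P_b(G)$ be the set of laws in $\mathcal P(G)$ under which $X_V$ has a density with values in $[1/b,b]$.

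Let $G^\circ$ be the graph obtained from $G$ by keeping only the arrows that point to $Y$ or to a child of $Y$. It has the same Markov boundary as $G$. For a child $c$, the set $\operatorname{Dep}(c)$ in $G^\circ$ consists of all children of $Y$ and the covariates that are ancestors of $c$ in $G^\circ$. Set $d^\circ=\min\{d,\ D(G^\circ)+2\beta\}$.

**Theorem 5.1.** *For every DAG $G$ and every $b\ge1$, with $C$ also depending on $b$,*
$$c\,n^{-2\beta/(2\beta+d^\circ)}\ \le\ \mathcal R_n(\mathcal P_b(G))\ \le\ C(\ln n)^{2|V|+2}\,n^{-2\beta/(2\beta+d^\circ)}.$$

Under a regular design, common causes of the spouses cost nothing in the exponent. Neither do arrows from children to spouses that are not themselves children. Bouabid et al. (2023) had to exclude such arrows. The case $b=1$ shows that the lower bound holds for a known uniform design.

## 6 Examples

We return to the sensors of the introduction. The base graph has arrows $Y\to C_i\leftarrow S_i$ for $i=1,\dots,10$, with scalar $C_i$ and nine-dimensional $S_i$. Table 1 gives the minimax rates for $\beta=1$, up to logarithms. In every row $d=100$, and linear estimators cannot improve on $n^{-2/102}$.

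**Table 1.** Rates given by Theorems 4.2 and 5.1.

| Addition to the base graph | $D(G)$ | Any design | $D(G^\circ)$ | Regular design |
|---|---|---|---|---|
| None | 19 | $n^{-2/23}$ | 19 | $n^{-2/23}$ |
| A common parent for each pair $S_i,S_{i+1}$, cyclically | 37 | $n^{-2/41}$ | 19 | $n^{-2/23}$ |
| One common parent of all the $S_i$ | 100 | $n^{-2/102}$ | 19 | $n^{-2/23}$ |
| Arrows $C_1\to C_2\to\dots\to C_{10}$ | 100 | $n^{-2/102}$ | 100 | $n^{-2/102}$ |

The first three graphs induce the same subgraph on $M\cup\{Y\}$. Without assumptions on the design, variables outside the Markov boundary thus affect the minimax rate, although they play no part in the optimal regressor.

## 7 Discussion and Related Work

**Causal knowledge in regression.** Our starting point is the collider regression of Bouabid et al. (2023). Teshima and Sugiyama (2021) use the independences of a graph for data augmentation. Gajewski et al. (2026) resample causal residuals and prove a gain of order $1/n$ in linear Gaussian models. We know of no earlier determination of the minimax exponent for a real response under the Markov property alone.

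**Structured nonparametric estimation.** Faster rates are known when the regression function is assumed to have low-order interactions or a compositional form (Stone, 1994; Schmidt-Hieber, 2020). They are also known for smooth densities that are Markov to a graph (Vandermeulen et al., 2024). For a binary response and positive densities, the DAG makes the log-odds a sum of low-dimensional terms. For a real response, $f^*$ is a ratio of integrals over $y$, and we assume no regularity of the integrands.

**Causal and anti-causal learning.** Schölkopf et al. (2012) argue that unlabelled data can help in anti-causal problems, and Wu et al. (2022) quantify this for parametric models. Our results allow such gains for particular laws, but rule out an improvement of the exponent over $\mathcal P(G)$ or $\mathcal P_b(G)$.

**Origins of the techniques.** The representation in Section 4.1 is that of a local hidden variable model (Bell, 1964). The closest mathematical precedent is completion of matrices and tensors in the convex hull of sign products (Srebro and Shraibman, 2005; Ghadermarzy et al., 2019), which resembles a discrete version of our base graph.

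Taking independent copies of each source recalls the inflation technique (Wolfe et al., 2019). The ratios $a_e$ in Appendix B.1 are exponentiated information densities, as in resolvability for multiple-access channels (Steinberg, 1998). The set $\mathcal J$ is an intersection of hyperbolic crosses. Hiding information in the fine digits of a variable is a device of Shah and Peters (2020). Proposition 3.1 follows the principle that linear estimators only see second moments of a prior (Donoho et al., 1990).

**Availability of the DAG.** The graph need not be known. Run the estimator on half of the sample for every DAG on $V\cup\{Y\}$, and select by squared error on the other half. By Lemma A.1, this at most doubles the half-sample risk and adds $O(|V|^2/n)$. It thus attains the rate of the most favourable graph $G$ for which $P\in\mathcal P(G)$.

**Limitations.** Algorithm 1 is an exhaustive search, and we make no claim of computational efficiency. The bounds match only up to logarithms. The Markov boundary must be observed, although the other variables need not be. The laws in the lower bounds have irregular mechanisms and need not be faithful to $G$, so further assumptions on the mechanisms may allow faster rates.

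## 8 Conclusion

We have determined the minimax exponent of regression on every DAG, with and without a regular design. Beyond feature selection, a graph replaces the dimension $d$ by $\min\{d,D+2\beta\}$, which at best is of order $\sqrt d$ for fixed smoothness. The improvement needs several colliders and a nonlinear estimator. Natural next questions are whether it can be reached in polynomial time, and what the exponent becomes when part of the Markov boundary is hidden.

## A Notations and useful results

### A.1 Notations

Integrals over sources are taken with respect to their laws, and $|A|$ is the probability of a Borel set $A$ of source values. In Appendix B.1 we write $X$ for $X_M$. A *sign* is an element of $\{-1,1\}$.

### A.2 Useful results

**Lemma A.1** (Györfi et al., 2002, Theorem 7.1). *Let $|Y|\le1$, and let $\hat f$ minimise the empirical squared error over a fixed finite set $\mathcal F$ of functions with values in $[-1,1]$. For a universal constant $C$,*
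$$\mathbb E\|\hat f-f^*\|^2\le2\min_{g\in\mathcal F}\|g-f^*\|^2+C\,\frac{1+\ln|\mathcal F|}{n}.$$

**Lemma A.2** (Assouad; see Tsybakov, 2009, Theorem 2.12). *Let $\psi_1,\dots,\psi_K$ have disjoint supports, with $|\psi_i|\le1/2$ and $\|\psi_i\|_{L^2(\mu)}^2=\delta\le1/n$. We observe $n$ independent pairs $(X,B)$, where $X\sim\mu$ and $B$ is a sign with conditional mean $\sum_i\omega_i\psi_i(X)$. Then every randomised estimator of this mean has squared $L^2(\mu)$ risk at least $cK\delta$ for some $\omega\in\{-1,1\}^K$, where $c$ is universal.*

The cited theorem applies because neighbouring hypotheses have Hellinger affinity $\big(\mathbb E\sqrt{1-\psi_i^2}\big)^n\ge(1-\delta)^n\ge e^{-2}$.

**Lemma A.3.** *For $u=1,\dots,p$, let $I_u$ be a finite set, and let all the $\sigma_u(i)$, $i\in I_u$, be independent uniform signs. If $\alpha:\prod_uI_u\to\mathbb R$ satisfies $\sum_w\alpha(w)^2\le9^{-p}$, there is a function $\xi(\sigma)\in[-1,1]$ such that*
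$$\alpha(w)=\mathbb E\Big[\xi(\sigma)\prod_u\sigma_u(w_u)\Big]\quad\text{for all }w.$$

*Proof.* This is the standard dual form of Khintchine's inequality. The products $\sigma_w=\prod_u\sigma_u(w_u)$ are orthonormal. For $F=\sum_wb_w\sigma_w$, Bonami's lemma gives $\mathbb EF^4\le9^p(\mathbb EF^2)^2$ (O'Donnell, 2014, Section 9.1). Hölder's inequality gives $(\mathbb EF^2)^3\le(\mathbb E|F|)^2\,\mathbb EF^4$. Hence $\|b\|_2\le3^p\,\mathbb E|F|$. The functional $F\mapsto\sum_wb_w\alpha(w)$ thus has norm at most one on a subspace of $L^1$. By the Hahn–Banach theorem it is represented by some $\xi$ with $|\xi|\le1$. ∎

**Lemma A.4.** *For the sources of Section 4.2, $\mathbb E[Y\mid X_M,\lambda_1,\dots,\lambda_{m-1}]=f^*(X_M)$.*

*Proof.* Add each of $\lambda_1,\dots,\lambda_{m-1}$ to $G$ as a root pointing to its own variable. The joint law is Markov to the enlarged graph. No new vertex is a parent of $Y$ or of a child of $Y$, so the Markov boundary of $Y$ is still $M$. ∎

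## B Supporting proofs

### B.1 Proof of Theorem 4.1

Fix $P\in\mathcal P(G)$ and set $N=h^{-D}$. Let $\mathcal E$ be the family of all subsets of the sets $E_v$. If $u\in M$ and $E_u\cap E_v\ne\emptyset$, then $u\in\operatorname{Dep}(v)$. This gives the following property.

> **(∗)** If $E\in\mathcal E$ and the sources outside $E$ are fixed, then $X$ visits at most $N$ cells as $\lambda_E$ varies.

For a Borel set $A$ of source values and $0\le e\le m$, let
$$A_e(\lambda_1,\dots,\lambda_e)=\int\mathbf 1_A\,d\lambda_{e+1}\cdots d\lambda_m .$$
For $e\ge1$, let $a_e=A_e/A_{e-1}$, with $a_e=1$ where $A_{e-1}=0$. Then $a_e$ depends only on $\lambda_1,\dots,\lambda_e$, and $\int a_e\,d\lambda_e=1$. Integrating in decreasing order of $e$ gives, for every set $E$ and every value of the other sources,
$$\int\prod_{e\in E}a_e\ d\lambda_E=1.\tag{3}$$

For an integer $s\ge1$, set $\Lambda_s=2^{m+1}N/(s\varepsilon^2)$ and
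$$A'=\Big\{\lambda\in A:\ \prod_{e\in E}a_e\le\Lambda_s\ \text{ for all }E\in\mathcal E\Big\}.$$
Call $A$ *$s$-thick* if $|A'|\ge|A|/2>0$. Since $\mathcal E$ is closed under taking subsets, on $A'$ we have
$$\prod_{e\in E}\max(1,a_e)\le\Lambda_s\quad\text{for all }E\in\mathcal E.\tag{4}$$

**Lemma B.1.** *For each cell $Q$, let $A^Q\subseteq\{\lambda:X(\lambda)\in Q\}$ be Borel. If $\sum_Q|A^Q|\ge s\varepsilon^2$, then some $A^Q$ is $s$-thick.*

*Proof.* Write $a_e^Q$ for the ratios associated with $A^Q$, and fix $E\in\mathcal E$. For each value of the sources outside $E$, at most $N$ of the sets $A^Q$ have a nonempty section, by (∗). By (3),
$$\sum_Q\int_{A^Q}\prod_{e\in E}a_e^Q\,d\lambda\le N .$$
Markov's inequality and a union bound over the at most $2^m$ sets $E$ give
$$\sum_Q|A^Q\setminus(A^Q)'|\le2^mN/\Lambda_s=s\varepsilon^2/2 .$$
Hence some $A^Q$ of positive probability loses at most half of its probability. ∎

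Now draw independent copies $\lambda_e^{(1)},\lambda_e^{(2)},\dots$ of each source. For an index $j$, write $\lambda^j=(\lambda_1^{(j_1)},\dots,\lambda_m^{(j_m)})$.

**Lemma B.2.** *If $A$ is $s$-thick, then with probability at least $1-m\exp(-2^{-m-2}T)$ some line contains at least $Ts/2$ indices $j$ with $\lambda^j\in A$.*

*Proof.* Define $A'_e$ from $A'$ as $A_e$ was defined from $A$. Call a prefix $(\lambda_1,\dots,\lambda_e)$ *good* if $A'_e\ge2^{-e-1}A_e>0$ there. The empty prefix is good. We choose $j_1,\dots,j_{m-1}$ in turn.

Suppose that a good prefix of length $e-1$ has been chosen, with $e<m$. Then $\int A'_e\,d\lambda_e\ge2^{-e}A_{e-1}$. The extensions that are not good contribute at most $2^{-e-1}A_{e-1}$ to this integral. Since $A'_e\le A_e$,
$$\int_{\text{good}}a_e\,d\lambda_e\ge2^{-e-1}\ge2^{-m}.$$
For $i\ge1$, consider the event that $\lambda_e^{(i)}$ gives a good extension at which $i\le T\max(1,a_e)$. Given the earlier sources, these events are independent. Their probabilities sum to
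$$\int_{\text{good}}\lfloor T\max(1,a_e)\rfloor\,d\lambda_e\ \ge\ \frac T2\int_{\text{good}}a_e\,d\lambda_e\ \ge\ 2^{-m-1}T .$$
So one of them occurs, except with probability at most $\exp(-2^{-m-1}T)$. Let $j_e$ be the first such $i$.

Suppose that we have reached a good prefix of length $m-1$, and let $p=A_{m-1}>0$ there. Set $J=\lceil Ts/p\rceil\le2Ts/p$. The number of $j_m\le J$ with $\lambda^j\in A$ is binomial with mean at least $Ts$. By Chernoff's bound it is at least $Ts/2$, except with probability at most $e^{-T/8}$.

It remains to check that these indices lie in $\mathcal J$. The prefix is good, so it extends to a point of $A'$, and at that point $a_m=1/p$. By (4), for every $v$ and every $j_m\le J$,
$$\prod_{e\in E_v}j_e\le2sT^m\Lambda_s=S .\qquad∎$$

*Proof of Theorem 4.1.*

**Size.** There are at most $S(1+\ln S)^{m-1}$ tuples $j_{E_v}$ of positive integers with product at most $S$. An array that respects $G$ is therefore specified by $|M|+1$ tables of at most this size. Each entry takes at most $\varepsilon^{-C}$ values, and $\ln S\le C\ell$. Thus
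$$\ln|\mathcal F_\varepsilon|\le CS\ell^m\le C\varepsilon^{-2-D/\beta}\ell^{2m}.$$

**A suitable array.** Let $X_j=X(\lambda^j)$ and $Y_j=Y(\lambda^j)$. Let $x_j=\tilde X_j$, and let $y_j$ be $Y_j$ rounded towards zero to a multiple of $\varepsilon$. This random array respects $G$.

Fix a line and a test region $R$. Given the first $m-1$ sources, the pairs $(X_j,Y_j)$ on the line are independent. Condition also on the points $X_j$ on the line. This determines which $H$ of them lie in $R$. By Lemma A.4, the variables $Y_j-f^*(X_j)$ are then independent and centred, and each has a range of length at most two. Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\sum_{j\text{ on the line},\ x_j\in R}\big(Y_j-f^*(X_j)\big)\Big|>\sqrt{TH}\Big)\le2e^{-T/2}.$$
Outside this event, (1) shows that $g^*$ satisfies (2) for this line and region.

There are at most $S^{m-1}\varepsilon^{-C}$ pairs of a line and a test region. There are at most $\varepsilon^{-C}$ pairs of a test region and an integer $1\le s\le\varepsilon^{-2}$. If $C_2$ is large enough, a union bound and Lemma B.2 give a realisation with two properties:

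1. The function $g^*$ fits the array.
2. For every test region $R$ and every $s\le\varepsilon^{-2}$ such that $\{X\in R\}$ is $s$-thick, some line contains at least $Ts/2$ indices with $x_j\in R$.

By the first property, Algorithm 1 keeps some function $g$ that fits this array.

**Approximation.** Let $\theta\in[4C_1\varepsilon,1]$ be a power of two, and let
$$s=\big\lfloor\varepsilon^{-2}\,P\big(g(X)-g^*(X)>\theta\big)\big\rfloor .$$
Suppose that $s\ge1$. By Lemma B.1, there is a test region $R=Q\cap\{g-g^*>\theta\}$ for which $\{X\in R\}$ is $s$-thick. By the second property, some line has $H\ge Ts/2$ indices in $R$. Both $g$ and $g^*$ satisfy (2) there, so
$$\theta H\le2\sqrt{TH}+2C_1\varepsilon H .$$
It follows that $\theta/2\le2\sqrt{2/s}$, that is, $s\le32/\theta^2$. This bound also holds if $s=0$. Repeating the argument with $g$ and $g^*$ exchanged, we obtain
$$P(|g-g^*|>\theta)\le66\,\varepsilon^2/\theta^2 .$$
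Since $|g-g^*|\le2$, summing over the $O(\ell)$ values of $\theta$ gives
$$\|g-g^*\|_{L^2(P)}^2\le(8C_1\varepsilon)^2+\sum_\theta(2\theta)^2\,P(|g-g^*|>\theta)\le C\varepsilon^2\ell .$$
Together with (1), this proves the theorem. ∎

### B.2 Proofs of the upper bounds in Theorems 4.2 and 5.1

For Theorem 4.2, take $\varepsilon=\frac12n^{-\beta/(2\beta+d^*)}$. If $d^*=D+2\beta$, use least squares over $\mathcal F_\varepsilon$. Otherwise use least squares over $\Pi$, which satisfies (1) and $\ln|\Pi|\le C\varepsilon^{-d/\beta}\ell$. In both cases, Lemma A.1 bounds the risk by
$$C\Big(\varepsilon^2\ell+\frac{\varepsilon^{-d^*/\beta}\ell^{2m}}{n}\Big)\le C(\ln n)^{2m}\,n^{-2\beta/(2\beta+d^*)},$$
and $m\le|V|+1$.

For Theorem 5.1, let $P\in\mathcal P_b(G)$. A vertex $u\in V\setminus\operatorname{Ch}$ has all its parents in $V$. Its conditional law given them therefore has a version with a density $k_u\in[b^{-2},b^2]$. Let $P^\circ$ be the law obtained by replacing these conditional laws by uniform laws, and keeping those of $Y$ and its children. Then $P^\circ$ is Markov to $G^\circ$, and
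$$\frac{dP}{dP^\circ}=\prod_{u\in V\setminus\operatorname{Ch}}k_u(x_u\mid x_{\operatorname{Pa}(u)}).$$
This ratio is positive, is at most $b^{2|V|}$, and does not involve $y$. Hence $P$ and $P^\circ$ have the same regression function, and $P^\circ\in\mathcal P(G^\circ)$. For every $g$,
$$\|g-f^*\|_{L^2(P)}^2\le b^{2|V|}\,\|g-f^*\|^2_{L^2(P^\circ)} .$$
The hypothesis space built for $G^\circ$ thus approximates $f^*$ under $P$. We conclude by Lemma A.1 as above. ∎

### B.3 Construction of hard distributions

We treat two cases together. In case (I) the graph is $G$. In case (II) the graph is $G^\circ$ and the covariates will be uniform. A law that is Markov to $G^\circ$ is also Markov to $G$. Below, ancestors, $\operatorname{Dep}$ and $D$ refer to the graph of the case at hand.

Let $\mathcal C=\operatorname{Ch}\cup\{Y\}$. Let $c^*$ be a child that attains $D$, or $c^*=Y$ if there is no child. Set $Z=\operatorname{Dep}(c^*)$ and $W=M\setminus Z$. Then $Z$ contains all parents and children of $Y$, and $d(W)=d-D$.

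**Coordinates.** Let $h=2^{-k}$ with $k\ge1$. For $v\in M\setminus\operatorname{Ch}$, describe $X_v$ by its dyadic cell $q_v$ of side $h$, and by its rescaled position $U_v\in[0,1]^{d_v}$ in that cell. For $c\in\operatorname{Ch}$, split the cell $q_c$ in two along the first axis. Let the sign $t_c$ indicate the half containing $X_c$, and let $U_c$ be the rescaled position in that half. Each $q_v$ is a string of $kd_v$ bits, and we write $q=(q_v)_{v\in M}$.

Fix smooth functions $\varphi_v$ with values in $[0,1]$, compactly supported in $(0,1)^{d_v}$ and equal to one on $[1/4,3/4]^{d_v}$. For a function $\alpha$ of $q$, set
$$\psi=\prod_{c\in\operatorname{Ch}}t_c\prod_{v\in M}\varphi_v(U_v),\qquad f_\alpha=\tfrac12\,\psi\,\alpha(q).$$
The function $f_\alpha$ is a sum of smooth bumps at scale $h$ with disjoint supports. Hence there is a constant $0<c_0\le\min\{1/2,3^{-|W|}\}$ such that $f_\alpha\in\mathcal H$ whenever $|\alpha|\le\gamma:=c_0h^\beta$.

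Call $\alpha$ *admissible* if there are random sign-valued functions $\sigma=(\sigma_u)_{u\in W}$ and a function $\xi$ with values in $[-1,1]$ such that
$$\alpha(q)=\mathbb E_\sigma\Big[\xi(q_Z,\sigma)\prod_{u\in W}\sigma_u(q_u)\Big]\quad\text{for all }q.\tag{5}$$

**Lemma B.3.** *There is a law $\mu$ for $X_V$, uniform in case (II), under which $q$ is uniform and $\mathbb E[\psi^2\mid q]$ equals a constant $\rho\in[2^{-d},1]$, such that the following hold.*

*(a) For each admissible $\alpha$ there is a finite family of laws $(P_{\alpha,\pi})_\pi$, Markov to the graph, under which $X\sim\mu$, $\mathbb E[Y\mid X]=f_\alpha$ and $\operatorname{Var}(Y\mid X)\ge(1-\alpha^2)/4$.*

*(b) Consider the experiment with $n$ independent pairs $(X,B)$, where $X\sim\mu$ and $B$ is a sign with $\mathbb E[B\mid X]=2f_\alpha$. For every estimator $\hat f$ there is a randomised estimator in this experiment whose risk for $f_\alpha$, for each admissible $\alpha$, is at most twice the average over $\pi$ of the risk of $\hat f$ under $P_{\alpha,\pi}$.*

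*Proof.* We first put a finite-valued variable $\bar Y$ at the vertex $Y$. The last step encodes it as a real number.

**Step 1: cells and positions.** We generate them so that $c^*$ can compute $q_Z$.

*Case (I).* For $u\in Z$, choose a common ancestor $r(u)$ of $u$ and $c^*$. For $u\in W$, let $r(u)=u$. The vertex $r(u)$ draws $q_u$ uniformly, independently for different $u$. The *message* of a vertex $v$ is the list $(q_u:r(u)\in\operatorname{An}(v))$. It is a function of the messages of the parents of $v$ and of the noise of $v$.

Each vertex records its message in its value. For $v\in M$, the cell is $q_v$, and $U_v$ is a point of $[1/4,3/4]^{d_v}$ that encodes the message. For $v\in V\setminus M$, the value $X_v$ is any code for the message. The message of $Y$ is a component of $\bar Y$. Then $c^*$ knows $q_Z$, and $\psi^2=1$.

*Case (II).* The variables in $V\setminus\operatorname{Ch}$ are independent and uniform. The variable $\bar Y$ contains the cells of the parents of $Y$. For each child $c$ it also contains a fresh uniform cell $q_c$ and a fresh uniform key in $\{0,1\}^{kd}$.

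The message of a child $c$ lists the cells of its ancestors in $V\setminus\operatorname{Ch}$, padded to $kd$ bits. The child adds its key to this message modulo two. It uses the result as the first $kd$ binary digits of the first coordinate of $U_c$. All other digits of $U_c$ are fresh and uniform.

Every child sees all the keys through $\bar Y$. It can therefore decrypt the messages of those of its parents that are children of $Y$, and so compute its own. Thus $c^*$ knows $q_Z$. As the keys are independent and uniform, the pairs $(q_c,U_c)$ are uniform, mutually independent, and independent of $X_{V\setminus\operatorname{Ch}}$.

**Step 2: signs.** Add to $\bar Y$ an independent draw of $\sigma$ and independent uniform signs $(\tau_c)_{c\in\operatorname{Ch}}$. Give each $v\in M$ an *owner* in $\mathcal C$. A child owns itself, and any other $v$ is owned by a member of $\mathcal C$ of which it is a parent. Using fresh noise, each $c\in\mathcal C$ draws a sign $\eta_c$ with mean
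$$\prod_{v\text{ owned by }c}\varphi_v(U_v)\ \prod_{u\in W\text{ owned by }c}\sigma_u(q_u),$$
multiplied by $\xi(q_Z,\sigma)$ if $c=c^*$. Set
$$t_c=\tau_c\eta_c\quad(c\in\operatorname{Ch}),\qquad B=\eta_Y\prod_{c\in\operatorname{Ch}}\tau_c,$$
and include $B$ in $\bar Y$. Each vertex uses only its parents and its own noise.

The variables generated in Step 1, together with $\sigma$ and $\eta$, do not depend on $\tau$. So $t$ is uniform and independent of all of them. The law $\mu$ of $X$ therefore has the stated properties and does not depend on $\alpha$.

Finally, $B=\prod_{c\in\operatorname{Ch}}t_c\prod_{c\in\mathcal C}\eta_c$. The $\eta_c$ are independent given $\sigma$ and the variables of Step 1, and $\sigma$ is independent of the latter. By (5), $\mathbb E[B\mid X]=\psi\,\alpha(q)$.

**Step 3: a real response.** The variable $\bar Y$ takes values in a finite set $\mathcal U$ that we can choose independently of $\alpha$. Let $\Gamma\subset(0,1/2)$ have $n^2|\mathcal U|$ points, and let $\pi:\mathcal U\times\{1,\dots,n^2\}\to\Gamma$ be a bijection. With a fresh uniform index $I$ and a fresh uniform sign $\zeta$, set
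$$Y=B/2+\zeta\,\pi(\bar Y,I).$$
The children recover $B$ as the sign of $Y$, and then $\bar Y$ from $|Y-B/2|$. They ignore $I$ and $\zeta$. This defines a law $P_{\alpha,\pi}$ that is Markov to the graph. Since $\zeta$ is independent of $(X,\bar Y,I)$, we have $\mathbb E[Y\mid X]=f_\alpha$ and $\operatorname{Var}(Y\mid X)\ge\operatorname{Var}(B\mid X)/4$. This proves (a).

Now draw $\pi$ uniformly and take $n$ samples. The event that $I_1,\dots,I_n$ are distinct has probability at least $1/2$, and is independent of $(X_i,\bar Y_i,\zeta_i)_{i\le n}$. Given this event, the values $\pi(\bar Y_i,I_i)$ form a uniform sample from $\Gamma$ without replacement, independent of $(X_i,B_i,\zeta_i)_{i\le n}$.

Given this event, the data can therefore be simulated from $(X_i,B_i)_{i\le n}$ without knowing $\alpha$. Applying $\hat f$ to the simulated data proves (b), as the loss is nonnegative. ∎

### B.4 Proofs of the lower bounds in Theorems 4.2 and 5.1

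Use case (I) for Theorem 4.2 and case (II) for Theorem 5.1. Write $\bar d=\min\{d,D+2\beta\}$, and set
$$k=\Big\lceil\frac{\log_2n}{2\beta+\bar d}\Big\rceil,\qquad\nu=\min\{\lfloor2\beta k\rfloor,\ k(d-D)\}.$$
Select $\nu$ of the $k(d-D)$ bits of $q_W$, and call them $w$. The pair $(q_Z,w)$ takes $K=2^{kD+\nu}\ge h^{-\bar d}/2$ values.

For $\omega\in\{-1,1\}^K$, let $\alpha_\omega(q)=\gamma\,\omega(q_Z,w)$. For each value of $q_Z$,
$$\sum_w\big(\gamma\,\omega(q_Z,w)\big)^2=c_0^2h^{2\beta}2^\nu\le9^{-|W|}.$$
Apply Lemma A.3 for each $q_Z$, taking for $I_u$ the set of values of the selected bits of $q_u$. This set is a singleton if no bit of $q_u$ is selected. The law of $\sigma$ is the same for all $q_Z$, so $\alpha_\omega$ is admissible. Also $f_{\alpha_\omega}\in\mathcal H$. All the laws $P_{\alpha_\omega,\pi}$ therefore belong to the class under study.

The $K$ functions $\gamma\psi\,\mathbf 1\{(q_Z,w)=i\}$ have disjoint supports and are bounded by $1/2$. Their common squared norm is
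$$\delta=\gamma^2\rho/K\le2c_0^2h^{2\beta+\bar d}\le1/n .$$
By Lemmas A.2 and B.3(b), every estimator has risk at least
$$cK\delta=c\rho\gamma^2\ge c\,n^{-2\beta/(2\beta+\bar d)}$$
under one of these laws. They all have the same covariate law $\mu$, so the bound is unchanged if $\mu$ is known. ∎

### B.5 Proof of Proposition 3.1

Use case (II) with $k=\lceil\log_2n/(2\beta+d)\rceil$. Let $\chi$ be a uniformly chosen Walsh character of the $kd$ bits of $q$. Then $\mathbb E_\chi[\chi(q)\chi(q')]=\mathbf 1\{q=q'\}$.

Each character is a product $\prod_v\chi_v(q_v)$ of sign-valued functions. So $\alpha=\gamma\chi$ is admissible, with $\sigma_u=\chi_u$ and $\xi=\gamma\prod_{v\in Z}\chi_v$. Lemma B.3(a), with any fixed $\pi$, gives a law in $\mathcal P(G)$ with uniform covariates, regression function $\gamma\psi\chi/2$, and $\operatorname{Var}(Y\mid X)\ge3/16$.

The joint law of the covariate samples and the functions $w_i$ does not depend on $\chi$. Condition on them. Let $\psi_q$ be $\psi$ multiplied by the indicator of the cell $q$, so that $\|\psi_q\|^2=\rho h^d$. Let $n_q$ be the number of samples in that cell, and set
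$$b_q=\sum_{i:\,X_i\in q}\psi(X_i)\,w_i .$$
By the bias–variance decomposition, the conditional risk averaged over $\chi$ is at least
$$\sum_q\Big(\frac{\gamma^2}{4}\,\|b_q-\psi_q\|^2+\frac3{16}\sum_{i:\,X_i\in q}\|w_i\|^2\Big).$$

By the Cauchy–Schwarz inequality, $\|b_q\|^2\le n_q\sum_{i:X_i\in q}\|w_i\|^2$. One of $\|b_q-\psi_q\|$ and $\|b_q\|$ is at least $\|\psi_q\|/2$. The term for $q$ is therefore at least $c\,h^d\min\{\gamma^2,1/n_q\}$, with $1/0=\infty$.

At least half of the $h^{-d}$ cells have $n_q\le2nh^d$. The average risk is thus at least
$$c\min\Big\{\gamma^2,\frac1{nh^d}\Big\}\ge c\,n^{-2\beta/(2\beta+d)} .$$
Taking expectations over the conditioning variables, the same bound holds for at least one $\chi$. ∎
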